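# Successive Refinement and a Square-Root Law for Separate Lipschitz Encoding of Sampled Polynomial Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

When the encoder and decoder Lipschitz constants have product at most $\Lambda$, the best scalar code for a uniform $d$-dimensional input has risk of order $\Lambda^{-2/(d+1)}$. We ask how far this rate improves when several dependent modalities each send one scalar. In our model, $M$ modalities sample a random polynomial field at independent locations in separated windows. Each observation has dimension $d\ge2$, any $q\ge2$ observations determine the $n=q(d-1)$ coefficients, and all observations must be reconstructed.

For $M=Nq$ and $d-1\ge M(N+2)$, we prove that the optimal risk is $\Lambda^{-\alpha+o(1)}$ with $\alpha=1-\big(\frac{d-1}{d+1}\big)^N$. For every $M\ge q$, the exponent is at most $2(M+1)/(n+2\sqrt n)$. For $n\ge16$ and $2q\le M\le n$, finite ReLU codes with error correction across modalities attain $2M/(n+2\sqrt n+7)$. For fixed $d$ and large $q$, raising the exponent from $2/(d+1)$ to $2/(d-1)$ takes exactly $2\sqrt{q/(d-1)}+O(1)$ modalities beyond the first $q$. The converse bounds apply to arbitrary Lipschitz maps.

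## 1 Introduction

Sensors in a multimodal system often observe the same physical field, so their measurements overlap. Each sensor may nevertheless have to compress its measurement without seeing the others. Under a bit budget, the value of such overlap is classical (Slepian & Wolf, 1973). We study its value when each message is a real number and the limited resource is stability.

Anonymous (2027) introduced this comparison of fusion architectures under a Lipschitz product budget. That paper proves the scalar rate $\Lambda^{-2/(d+1)}$ on the cube, and deduces the separate-encoding rate for two independent modalities by conditioning on one of them. Volume counting alone would allow the exponent $2/(d-1)$. The loss comes from transition regions, where a continuous encoder passes between code values and its message is misleading.

Dependence changes both sides of the problem. Conditioning gives no lower bound if the other modalities already determine the field. Those modalities may also repair a misleading message, but they must do so without knowing which encoder is in transition. We quantify the cost of this repair in a sampled-field model.

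We make three contributions.

**First**, we show that every separate Lipschitz code in the model contains a layered erasure code. Each modality must divide its budget between information and reliability.

**Second**, we determine the exact exponent when the number of modalities is a multiple of $q$ and is small relative to the field dimension. Successive refinement is optimal there, and joint encoding is polynomially better.

**Third**, we prove a converse for every number of modalities and give an error-correcting construction. They match through the second-order term $2\sqrt n$ when $M\ge2q$ and $\sqrt n\ll M\le n$.

## 2 Relation to Existing Theory

The closest results are Theorems 5 and 6 of Anonymous (2027), whose risk definition we use. Applied to each modality of our model, their construction gives exponent $2/(d+1)$. Their conditioning argument gives no converse once $M>q$. Stable manifold widths (Cohen et al., 2022) and approximate autoencoding (Kvalheim & Sontag, 2024) concern a single encoder. We know of no earlier matching Lipschitz rates for redundant, separately encoded modalities.

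Our entropy argument descends from multilevel diversity coding (Roche et al., 1997; Yeung & Zhang, 1999) and priority encoding (Albanese et al., 1996). The use of consecutive windows of encoders is due to Jiang et al. (2011). Asymmetric and distributed versions were studied by Mohajer et al. (2009) and Xiao et al. (2015). In those problems, the erasures to be tolerated are prescribed. Here continuity produces them, and the code chooses their probabilities.

The constructions also borrow established ideas. Geometrically growing refinement layers appear in work on distortion exponents for fading channels (Gündüz & Erkip, 2007). Independent random labels at successive resolutions are a form of sequential binning (Draper et al., 2014). We build monotone Lipschitz encoders from these ideas and obtain the decoder from the extension formula of McShane (1934).

## 3 Sampled Fields and Risk Exponents

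Fix integers $d\ge2$ and $M\ge q\ge2$, and put $k=d-1$ and $n=qk$. Let $\theta=(\theta^{(0)},\dots,\theta^{(q-1)})$ be uniform on $[1,2]^n$, with $\theta^{(j)}\in\mathbb R^k$. Define the field and its graph by

$$F_\theta(u)=\sum_{j=0}^{q-1}u^j\theta^{(j)},\qquad \Gamma_\theta(u)=(u,F_\theta(u)).$$

Let $U_m$ be uniform on $[2m,2m+1]$, with $\theta,U_1,\dots,U_M$ independent. Modality $m$ observes $X_m=\Gamma_\theta(U_m)\in\mathbb R^d$. The response is $Y=X=(X_1,\dots,X_M)$. For $q=2$, the modalities are $M$ points on a random line.

Let $\mathcal R_{\rm sep}(\Lambda)$ be the infimum of $\mathbb E\|Y-\psi(\Phi(X))\|_2^2$ over finite ReLU codes with $\Phi(X)=(\phi_m(X_m))_m$, total latent dimension at most $M$, and $\mathrm{Lip}(\Phi)\,\mathrm{Lip}(\psi)\le\Lambda$. The first constant is measured on the support of $X$, and the second is global. This is $\mathcal R^{\rm Lip}_{\rm sep}(M,\Lambda)$ in Anonymous (2027). Allowing each latent coordinate to depend on all of $X$ defines $\mathcal R_{\rm joint}(\Lambda)$. Set

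$$\underline\alpha=\liminf_{\Lambda\to\infty}\frac{-\log\mathcal R_{\rm sep}(\Lambda)}{\log\Lambda},\qquad \overline\alpha=\limsup_{\Lambda\to\infty}\frac{-\log\mathcal R_{\rm sep}(\Lambda)}{\log\Lambda}.$$

These limits keep $d,q,M$ fixed.

We write $|\cdot|$ for the supremum norm and $K$ for constants that may depend on $d,q,M$. Primes denote quantities associated with a second value of $Z=(\theta,U)$. The model has two geometric properties.

**(G1)** On the windows, $\Gamma_\theta(u)$ is $K$-Lipschitz in $(\theta,u)$, and each of its coordinates has $u$-derivative in $[1/K,K]$.

**(G2)** For every set $B$ of $q$ modalities, the linear map $\theta\mapsto(F_\theta(U_m))_{m\in B}$ has an inverse of norm at most $K$.

The second property is Lagrange interpolation at separated nodes. Since $|F_{\theta-\theta'}(U_m)|\le K|X_m-X_m'|$, it gives

$$|\theta-\theta'|\le K\max_{m\in B}|X_m-X_m'|. \tag{1}$$

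Thus $Z\mapsto X$ is bi-Lipschitz. Both directions extend to global Lipschitz maps, so replacing the response by $Z$ leaves the exponents unchanged.

Admitting all Lipschitz maps also leaves them unchanged. On a compact set, a scalar Lipschitz function $f$ is uniformly approximated by the ReLU networks $\min_j\{f(x_j)+\mathrm{Lip}(f)\|x-x_j\|_1\}$, where $(x_j)$ is a fine net. This increases the Lipschitz constant by at most a dimensional factor. We use both reductions throughout.

## 4 Continuity as an Erasure Constraint

For a resolution $\epsilon$, let $\mathsf H$ and $\mathsf I$ denote entropy and mutual information divided by $\log(1/\epsilon)$. For $0<\sigma\le1$, let $\theta_\sigma$ be the dyadic cell containing $\theta$ whose side lies in $[\epsilon^\sigma,2\epsilon^\sigma)$. For $\sigma\le0$, let $\theta_\sigma$ be constant.

**Proposition 1 (Erasure reduction).** *Let $0<\alpha<\overline\alpha$ and $\gamma=2/\alpha$. There are numbers $\ell_m,\omega_m\ge0$ with $\ell_m+\omega_m=\gamma$ for which the following holds. Along a sequence $\epsilon\to0$, there are sets $G$ with $\Pr(\theta\in G)=\epsilon^{o(1)}$ and discrete messages $Q_m=Q_m(X_m)$ such that, conditionally on $\theta\in G$,*

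$$\mathsf I(\theta;Q_m)\le\ell_m+o(1), \tag{2}$$

*and, for every set $S$ of modalities,*

$$\mathsf H(\theta_{\sigma(S)}\mid Q_{S^c})=o(1),\qquad \sigma(S)=1-\tfrac12\sum_{m\in S}\omega_m. \tag{3}$$

*Proof sketch.* As $U_m$ varies, message $m$ sweeps an interval of length about $\epsilon^{-\ell_m}$. For many fields these intervals share a common piece. The Lipschitz bound forces the message to be uniform noise on that piece with probability at least $\epsilon^{\omega_m+o(1)}$. These failures are independent given the field, so the decoder must survive their combinations. The full proof is in Appendix A. □

Define the information surplus and the incremental information of each message by

$$R=\sum_m\ell_m-n,\qquad f_m(\sigma)=\mathsf I(\theta_\sigma;Q_m\mid Q_{<m}).$$

Write $[m,j]=\{m,\dots,j\}$. Both converses rest on the following inequality, proved in Appendix B.1.

**Lemma 2 (Weighted windows).** *We have $R\ge0$. For any ordering of the modalities and every $j\le M$,*

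$$\sum_{m\le j}f_m\big(\sigma([m,j])\big)\le R+o(1). \tag{4}$$

Since $\ell_m\le\gamma$, the inequality $R\ge0$ gives the volume bound $\overline\alpha\le2M/n$. We measure the loss from this bound by the *overhead*

$$\Delta(\alpha)=\frac{2M}{\alpha}-n.$$

For example, the exponent $2/(d+1)$ at $M=q$ has overhead $2M$.

## 5 The Exact Exponent for Few Modalities

**Theorem 3 (Optimality of successive refinement).** *Let $M=Nq$ for a positive integer $N$. Then*

$$\underline\alpha\ge1-\left(\frac{d-1}{d+1}\right)^N. \tag{5}$$

*If $N=1$ or $d-1\ge M(N+2)$, both $\underline\alpha$ and $\overline\alpha$ equal the right-hand side.*

*Proof sketch.* Divide the modalities into $N$ batches, each refining the field estimate of its predecessors. A failure in a later batch causes a smaller error, so that batch can use wider transitions and carry more digits. Conversely, order an arbitrary code by reliability. Lemma 2 shows that less reliable messages can describe coarse digits only by spending surplus. Under the dimension condition, this costs more than it saves. Appendices B.3 and C.2 give the proofs. □

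**Corollary 4 (A fusion gap for reconstruction).** *Under the equality conditions of Theorem 3, there is $\eta>0$ such that $\mathcal R_{\rm joint}(\Lambda)/\mathcal R_{\rm sep}(\Lambda)\le\Lambda^{-\eta}$ for all large $\Lambda$.*

*Proof.* A joint encoder can form the observations $(U_m,\theta+U_m\mathbf 1)$ as Lipschitz functions of $X$. They satisfy (G1) and (1) with $(k,q)$ replaced by $(n,1)$. The construction in Appendix C.2 needs only these properties, so it attains exponent $1-(1+2/n)^{-M}$. This exceeds (5) because $(1+2/n)^q>1+2/k$. □

The separation in Anonymous (2027) uses an additive response, which lets the joint encoder discard dimensions. Here the response retains every dimension of the input.

## 6 Error Correction and the Square-Root Law

**Theorem 5 (Square-root bounds).** *For all $d\ge2$ and $M\ge q\ge2$,*

$$\overline\alpha\le\frac{2(M+1)}{n+2\sqrt n}. \tag{6}$$

*Put $a=n+2+2M/n$. If $(d-1)M\ge a+2\sqrt a$, then*

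$$\underline\alpha\ge\frac{2M}{a+2\sqrt a+2}. \tag{7}$$

*Proof sketch.* The overhead is $\Omega+R$, where $\Omega=\sum_m\omega_m$ is the budget spent on reliability. Integrating Lemma 2 over resolutions gives $\Omega(R+\gamma)\ge n$, which implies (6). For (7), random labels give coarse digits more redundancy than fine digits. Each additional failure then costs one layer of accuracy. See Appendices B.2 and C.3. □

**Corollary 6 (Overhead and oversampling).**

*(a) Suppose $n\ge16$ and $2q\le M\le n$. Then*

$$2\sqrt n-\frac{2n}{M}\le\Delta(\overline\alpha)\le\Delta(\underline\alpha)\le2\sqrt n+7.$$

*If also $M=Nq>2\sqrt n+7$, inequality (5) is strict.*

*(b) Fix $d$. As $q\to\infty$, the least $s$ for which $M=q+s$ modalities give $\underline\alpha\ge2/(d-1)$ is $2\sqrt{q/(d-1)}+O(1)$.*

*Proof.* For (a), we have $a\le n+4$ and $kM\ge2n\ge a+2\sqrt a$. The displayed bounds follow from (6) and (7). The exponent in (5) satisfies

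$$1-(1+2/k)^{-N}\le1-e^{-2N/k}\le\frac{2N}{k+N},$$

so its overhead is at least $M$. This proves strictness.

For (b), inequality (6) forces $s\ge2\sqrt{q/k}-1$. Conversely, take $s=\lceil2\sqrt{q/k}\rceil+9$. For large $q$, we have $a\le n+6$, and hence $a+2\sqrt a+2\le n+2\sqrt n+9\le kM$. Now apply (7). □

*Remark 7 (Location of the transition).* Let $M=Nq\le n$, with $N\ge2$ and $n\ge16$. The successive-refinement exponent (5) is optimal when $M\le\sqrt{n/2}$ and suboptimal when $M>2\sqrt n+7$. Thus the dimension condition in Theorem 3 has the correct order.

## 7 Discussion and Conclusion

In the sampled-field model, dependence reduces the cost of continuity but leaves a definite overhead. That overhead is $2M$ at critical sampling and at least $M$ in the range where Theorem 3 is exact. It is $(2+o(1))\sqrt n$ when $M\ge2q$ and $\sqrt n\ll M\le n$.

The results concern exponents of population risk and do not control subpolynomial factors or network size. We do not determine the exact exponent outside Theorem 3, or the optimal joint exponent. For $M$ of order $n^{3/2}$ or larger, the two bounds of Theorem 5 no longer give the same leading overhead.

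## A Proof of the Erasure Reduction

Choose codes of risk at most $\Lambda^{-\alpha}$ along a sequence $\Lambda\to\infty$. Put $\epsilon=\Lambda^{-\alpha/2}$, so that $\Lambda=\epsilon^{-\gamma}$.

The location $U_m$ is independent of the other observations, so omitting modality $m$ costs risk at least $1/12$. For large $\Lambda$, every modality therefore sends exactly one scalar $V_m=\phi_m(X_m)$. After rescaling and changing the response to $Z$, we have

$$\mathrm{Lip}(\Phi)\le\Lambda,\qquad\mathrm{Lip}(\psi)\le K,\qquad\mathbb E|Z-\psi(V)|^2\le K\epsilon^2.$$

**Sweep lengths.** The function $u\mapsto\phi_m(\Gamma_\theta(u))$ is $K\Lambda$-Lipschitz on window $m$. Its image $I_m(\theta)$ is an interval of length at most $K\Lambda$.

Suppose this length is below a sufficiently small constant $\kappa$. Given $\theta$ and the other locations, the estimate of $U_m$ then stays in an interval of length $1/2$, and its mean squared error is at least $1/96$. Such fields therefore have probability $O(\epsilon^2)$.

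Pigeonhole the remaining lengths dyadically. This gives numbers $L_m\in[\kappa,K\Lambda]$ and a set $G$ of probability at least $(\log\Lambda)^{-K}$ on which every $I_m(\theta)$ has length in $[L_m,2L_m]$.

**Sweep positions.** Fix $m$. For $j\in\mathbb Z$, let $G_j$ be the part of $G$ on which the left endpoint of $I_m(\theta)$ lies in $[jL_m/2,(j+1)L_m/2)$. On $G_j$, every sweep contains one fixed interval of length $L_m/2$ and lies in

$$\mathcal J_j=[jL_m/2,(j+5)L_m/2).$$

Let $p_j$ be the Lebesgue measure of the possible values $y=F_\theta(2m)$ for which $\phi_m(2m,y)\in\mathcal J_j$. Define $p_j'$ in the same way at $2m+1$. The field values are bounded and the intervals $\mathcal J_j$ overlap at most five times, so $\sum_jp_j$ and $\sum_jp_j'$ are at most $K$.

Because $q\ge2$, the pair $(F_\theta(2m),F_\theta(2m+1))$ has a bounded density. Hence $\Pr(G_j)\le Kp_jp_j'$. By Cauchy–Schwarz,

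$$\Pr(G)\le\max_j\Pr(G_j)^{1/2}\sum_j(Kp_jp_j')^{1/2}\le K\max_j\Pr(G_j)^{1/2}.$$

Replace $G$ by its largest part $G_j$, and repeat for each modality. The final set still has probability at least $(\log\Lambda)^{-K}=\epsilon^{o(1)}$. Along a subsequence, $L_m=\epsilon^{-\ell_m+o(1)}$ with $0\le\ell_m\le\gamma$. Set $\omega_m=\gamma-\ell_m$ and $Q_m=\lfloor V_m/\epsilon\rfloor$.

From now on, condition on $\theta\in G$. The locations remain uniform, mutually independent and independent of $\theta$. The risk is at most $\epsilon^{2-o(1)}$.

**Information bounds.** We use the following standard fact. If $\mathbb E|\xi-g(Q)|^2\le\lambda r^2$, then the unnormalized conditional entropy of $\lfloor\xi/r\rfloor$ given $Q$ is at most $K\log(2+\lambda)$. Indeed, the integer vector $\lfloor\xi/r\rfloor-\lfloor g(Q)/r\rfloor$ has second moment $O(1+\lambda)$, and the maximum-entropy bound applies.

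Rounding the messages changes the decoder output by $O(\epsilon)$. Therefore

$$\mathsf H(Q_m\mid\theta)\ge\mathsf I(\lfloor U_m/\epsilon\rfloor;Q_m\mid\theta,Q_{-m})=1-o(1).$$

The range of $V_m$ has length at most $5L_m/2$, so $\mathsf H(Q_m)\le1+\ell_m+o(1)$. Subtracting gives (2).

A $K\Lambda$-Lipschitz function on an interval increases Lebesgue measure by a factor of at most $K\Lambda$. Given $\theta$, the law of $V_m$ thus dominates $(K\Lambda)^{-1}$ times Lebesgue measure on $I_m(\theta)$. In particular, it dominates $\epsilon^{\omega_m+o(1)}$ times the uniform law on the common interval.

Let the $V_m^*$ have these uniform laws, independently of each other and of $Z$. Let $\widehat\theta$ be the field component of $\psi$. Since the messages are independent given $\theta$,

$$\mathbb E|\theta-\widehat\theta(V_S^*,V_{S^c})|^2\le\epsilon^{2\sigma(S)-o(1)}.$$

Fix a value of $V_S^*$ satisfying this bound, and round the other messages. The entropy fact gives (3) when $\sigma(S)>0$. The remaining case is trivial. □

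## B Proofs of the Converse Bounds

All entropies are conditional on $\theta\in G$, and all error terms are uniform in $\sigma$.

### B.1 The window inequality

For a set $B$ of fewer than $q$ modalities and $0\le\sigma\le1$, we first show that

$$\mathsf H(\theta_\sigma\mid X_B)=(q-|B|)k\sigma+o(1). \tag{8}$$

Condition on $U_B$. By (G2), observing $X_B$ is equivalent to observing $\Pi\theta$, where $\Pi$ is an orthogonal projection with kernel of dimension $p=(q-|B|)k$. An affine $p$-plane meets at most $K\epsilon^{-p\sigma}$ cells of the cube, which gives the upper bound.

For the lower bound, let $\mathsf h$ be normalized differential entropy. Then

$$\mathsf H(\theta_\sigma\mid\Pi\theta)\ge\mathsf h(\Pi^\perp\theta\mid\Pi\theta)-\mathsf h(\Pi^\perp\theta\mid\Pi\theta,\theta_\sigma).$$

The first entropy on the right equals $\mathsf h(\theta)-\mathsf h(\Pi\theta)\ge-o(1)$, because $G$ is bounded and has volume $\epsilon^{o(1)}$. The second is at most $-p\sigma+o(1)$, because a cell has diameter $O(\epsilon^\sigma)$. This proves (8).

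Each $f_m$ is nonnegative and nondecreasing. The messages are independent given $\theta$, so (2) gives $f_m(1)\le\ell_m+o(1)$. Equations (3) and (8), with empty sets, give

$$\sum_mf_m(\sigma)=n\sigma+o(1)\qquad(0\le\sigma\le1). \tag{9}$$

Taking $\sigma=1$ shows that $R\ge0$.

Now reveal the messages in the order $j+1,\dots,M,1,\dots,j$. The chain rule gives

$$n-o(1)\le\mathsf I(\theta;Q)\le\sum_{m>j}\ell_m+\sum_{m\le j}\mathsf I(\theta;Q_m\mid Q_{[m,j]^c})+o(1).$$

For $\sigma=\sigma([m,j])$, equation (3) and conditional independence imply

$$\begin{aligned}\mathsf I(\theta;Q_m\mid Q_{[m,j]^c})&\le\mathsf H(Q_m\mid Q_{[m,j]^c},\theta_\sigma)-\mathsf H(Q_m\mid\theta)+o(1)\\&\le\mathsf H(Q_m\mid Q_{<m},\theta_\sigma)-\mathsf H(Q_m\mid\theta)+o(1)\\&\le\ell_m-f_m(\sigma)+o(1).\end{aligned}$$

Substitution proves Lemma 2. □

### B.2 The square-root converse

Fix $m$. As $j$ runs from $m-1$ to $M$, the points $\sigma([m,j])$ descend from $1$ in steps of $\omega_j/2$. Below the last point, $f_m=o(1)$ by (3). Bounding the integral of this monotone function by its upper sum gives

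$$2\int_0^1f_m(\sigma)\,d\sigma\le\omega_m\ell_m+\sum_{j>m}\omega_jf_m\big(\sigma([m,j-1])\big)+o(1).$$

Sum over $m$. By (9), the left side tends to $n$. On the right, use $\ell_m\le\gamma$ and apply (4) for each $j$. With $\Omega=\sum_m\omega_m$, we obtain $n\le\Omega(\gamma+R)$.

Since $\Omega+R=M\gamma-n$, the arithmetic–geometric mean inequality gives

$$2\sqrt n\le\Omega+\gamma+R=(M+1)\gamma-n.$$

This holds for every $0<\alpha<\overline\alpha$, which proves (6). □

### B.3 The exact converse

Let $M=Nq$ and order the modalities by decreasing $\omega_m$. The numbers $\tau_m=\max\{0,\sigma(\{m\})\}$ are nondecreasing. Their definition and Lemma 2 give

$$\ell_m\le\gamma-2+2\tau_m,\qquad f_m(\tau_m)\le R+o(1). \tag{10}$$

If $N=1$, compare (3) for $S=\{m\}$ with (8) for the other $q-1$ modalities. This forces $\tau_m=0$. Then $R\ge0$ gives $\gamma\ge k+2=d+1$, as required.

For general $N$, we claim that for $0\le i\le M-q$,

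$$k\sum_{v=1}^q\tau_{i+v}\le\sum_{m\le i}\ell_m+(M-i)R. \tag{11}$$

Put $\sigma_0=0$, $\sigma_v=\tau_{i+v}$ and $B_v=[i+1,i+v-1]$. Conditional independence gives $\mathsf I(\theta,X_{>i};Q_{\le i})\le\sum_{m\le i}\ell_m+o(1)$. Apply the chain rule in the order $\theta_{\sigma_1},X_{i+1},\theta_{\sigma_2},X_{i+2},\dots$, and keep only the terms for the cells:

$$\sum_{m\le i}\ell_m+o(1)\ge\sum_{v=1}^q\Big[\mathsf H(\theta_{\sigma_v}\mid\theta_{\sigma_{v-1}},X_{B_v})-\mathsf H(\theta_{\sigma_v}\mid\theta_{\sigma_{v-1}},X_{B_v},Q_{\le i})\Big].$$

The cells are nested. By (8), the positive terms therefore sum to

$$\sum_v(q-v+1)k(\sigma_v-\sigma_{v-1})+o(1)=k\sum_v\sigma_v+o(1).$$

The subtracted term with index $v$ is at most

$$\mathsf H(\theta_{\sigma_v}\mid\theta_{\sigma_{v-1}},Q_{<i+v})=\sum_{m\ge i+v}\big[f_m(\sigma_v)-f_m(\sigma_{v-1})\big]+o(1),$$

where we used $\mathsf H(\theta_1\mid Q)=o(1)$. These expressions telescope in $v$ to at most $\sum_{m>i}f_m(\tau_m)+o(1)$. Now (10) proves (11).

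Write $A_s=\sum_{m\le qs}\ell_m$ and $\beta=1+2/k$. Equations (10) and (11) give

$$A_{s+1}\le\beta A_s+q(\gamma-2)+\frac{2q(N-s)}{k}R.$$

Iterating from $A_0=0$ yields

$$n+R=A_N\le\frac n2(\gamma-2)(\beta^N-1)+\frac{M(N+1)\beta^{N-1}}{k}R.$$

Suppose $k\ge M(N+2)$. Since $M\ge2N$, the last coefficient is at most $\frac{N+1}{N+2}e^{1/(N+2)}\le1$. As $R\ge0$, we conclude that $(\gamma-2)(\beta^N-1)\ge2$. Equivalently, $\alpha\le1-\beta^{-N}$, which is the converse in Theorem 3. □

## C Monotone Encoders and the Constructions

Rescale the observations by a constant so that they lie in $[0,1)^d$. Fix a number of levels $T$, let $b\ge2$ be an integer, and put $\epsilon=b^{-T}$. Constants may now depend on $T$, but not on $b$ or the labels below.

For a given $\gamma$, it suffices to obtain risk $K\epsilon^2$ with Lipschitz product $Kb^d\epsilon^{-\gamma}$, for all $b$ and arbitrarily large $T$. Consecutive values of $b$ give comparable budgets, so this implies $\underline\alpha\ge2/(\gamma+d/T)$. We then let $T\to\infty$.

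### C.1 An encoder with prescribed labels

For $1\le i\le T$, let $\nu_i(x)=\lfloor b^ix\rfloor$ index the level-$i$ cell of $x$. Its *height* $h_i(x)$ is the sum of the coordinates of $\nu_i(x)$. Choose label maps $\lambda_i:\mathbb Z^d\to\{0,\dots,P_i-1\}$, and define

$$\mathrm{rec}_i(x)=\big(h_l(x),\lambda_l(\nu_l(x))\big)_{l\le i},\qquad\pi_i=\prod_{l>i}P_l.$$

For $0<\delta\le1$, call $x$ *clean* if each $\nu_i$ is constant on $x+[0,\delta b^{-i}]^d$. By (G1), each coordinate of $X_m$ has a bounded density given $\theta$. Thus, given $\theta$, the observations are unclean independently, each with probability at most $K\delta$.

**Lemma 8.** *There is $\phi:[0,1)^d\to\mathbb R$ with the following properties.*

1. *$\mathrm{Lip}(\phi)\le K\pi_0/\delta$.*
2. *The value $\phi(x)$ involves $\lambda_i$ only on $\nu_i(x)+\{0,1\}^d$.*
3. *There are maps $D_i$, independent of the labels, such that $D_i(v)=\mathrm{rec}_i(x)$ whenever $x$ is clean and $|v-\phi(x)|<b^{-i}\pi_i/4$.*
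4. *For $u,u'$ in one window, with a constant depending only on (G1),*
$$|u-u'|\le K\big(|\theta-\theta'|+|\phi(\Gamma_\theta(u))-\phi(\Gamma_{\theta'}(u'))|+\epsilon\big).$$

*Proof.* Set $w_T=\epsilon$, $W_i=(P_i+1)w_i$, $w_{i-1}=4dbW_i$ and $W_{T+1}=0$. Then $b^{-i}\pi_i\le w_i\le Kb^{-i}\pi_i$. Define

$$g_i=(W_i-bW_{i+1})h_i+w_i\,\lambda_i\circ\nu_i,\qquad\phi(x)=\sum_{i=1}^T\int_{[0,1]^d}g_i(x+\delta b^{-i}y)\,dy.$$

Property 2 is immediate.

Since $bW_{i+1}\le w_i$, increasing one coordinate of $\nu_i$ by one increases $g_i$ by an amount in $[w_i,2W_i]$. The partial derivatives of the $i$th integral thus lie in $[0,2W_ib^i/\delta]$. This proves property 1.

It also shows that $\phi(x')-\phi(x)\ge t-\epsilon$ whenever $x'-x\ge t\mathbf 1\ge0$ coordinatewise: every term is nondecreasing, and the last gains at least $\epsilon\lfloor t/\epsilon\rfloor$. For $u'>u$, (G1) allows $t=(u'-u)/K-K|\theta-\theta'|$ if this is positive. Property 4 follows, and it is immediate otherwise.

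At a clean point,

$$\phi(x)=\sum_i\big(W_i\eta_i+w_i\lambda_i(\nu_i(x))\big),\qquad\eta_i=h_i-bh_{i-1}\in\{0,\dots,d(b-1)\},$$

with $h_0=0$. Consider arbitrary strings of digit pairs $(\eta_i,\lambda_i)$ in these ranges. Backward induction shows that the levels after $i$ contribute at most $dbW_{i+1}\le w_i/4$. Distinct pairs at level $i$ contribute amounts at least $w_i$ apart. Hence strings that differ within their first $i$ levels have values at least $3w_i/4$ apart.

All strings with value within $w_i/4$ of $v$ therefore share their first $i$ levels. Let $D_i(v)$ be the corresponding record, or any fixed record if there is no such string. This proves property 3. □

**The decoder.** Let the messages $V_m$ come from encoders of Lemma 8. Suppose that for all parameter values $z,z'$,

$$|\theta-\theta'|\le L|V-V'|+e(z)+e(z'), \tag{12}$$

where $L\ge1$ and $e\ge\epsilon$. By property 4, $|z-z'|$ is at most $K$ times the right side. Define, coordinatewise,

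$$\psi_j(v)=\inf_{z'}\{z_j'+Ke(z')+KL|v-V'|\}.$$

Each $\psi_j$ is $KL$-Lipschitz. Choosing $z'=z$ gives $\psi_j(V)\le z_j+Ke(z)$, and the bound on $|z-z'|$ gives $\psi_j(V)\ge z_j-Ke(z)$. Thus the reconstruction error at $z$ is at most $Ke(z)$.

### C.2 Successive refinement

Let $M=Nq$ and $\beta=1+2/k$. Choose $T$ so that the numbers

$$t_s=T\,\frac{\beta^s-1}{\beta^N-1}\qquad(0\le s\le N)$$

are integers. Divide the modalities into batches $s=0,\dots,N-1$ of size $q$.

Batch $s$ uses $\delta=b^{-2(T-t_s)}$. At levels $t_s<i\le t_{s+1}$, it labels a cell by its last $k$ coordinates modulo $K_1b$, where the integer $K_1$ is chosen below. At all other levels, $P_i=1$. Every encoder then has Lipschitz constant at most $K\epsilon^{-\gamma}$, where

$$\gamma=\frac{k(t_{s+1}-t_s)+2(T-t_s)}{T}=\frac{2}{1-\beta^{-N}}.$$

Put $t(z)=t_s$ if $s$ is the first batch containing an unclean observation, and $t(z)=T$ if there is none. Let $K_2\ge1$ be the constant in (1). We claim that

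$$i\le\min\{t(z),t(z')\}\ \text{ and }\ |V-V'|<b^{-i}/4\quad\Longrightarrow\quad|\theta-\theta'|\le K_2b^{-i}.$$

The case $i=0$ is trivial. Assume the claim for $i-1$. Property 4 and (G1) then give $|X_m-X_m'|\le K_3b^{1-i}$, with $K_3$ independent of $K_1$. Choose $K_1>K_3+1$, so that the level-$i$ cell indices differ by less than $K_1b$ in every coordinate.

The batch responsible for level $i$ is clean for both inputs. By property 3, its heights and labels agree. The labels identify the last $k$ cell coordinates, and the height identifies the first. The cells thus coincide for these $q$ modalities, and (1) completes the induction.

Take the largest admissible $i$, using $|\theta-\theta'|\le1$ if there is none. This proves (12) with $L=4K_2b$ and $e(z)=K_2b^{-t(z)}$. Finally,

$$\mathbb E\,e(Z)^2\le K\epsilon^2+K\sum_{s<N}b^{-2(T-t_s)}b^{-2t_s}\le K\epsilon^2.$$

This proves (5). □

### C.3 Layered error correction

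Put $J=\lceil2M/(2+\sqrt a)\rceil$. The hypothesis of Theorem 5 gives

$$M-J+1\ge\frac{M}{1+2/\sqrt a}\ge\frac ak>q. \tag{13}$$

Take $T$ divisible by $J$, and now write $t_j=T(1-j/J)$. For $0\le j<J$ and $t_{j+1}<i\le t_j$, set

$$\rho_i=\frac{a}{M-j}\le k,\qquad P_i=\lceil b^{\rho_i}\rceil.$$

Every modality uses $\delta=\epsilon^{2/J}$. Choose the labels uniformly and independently across modalities, levels and cells. Only finitely many labels matter.

The encoders have Lipschitz constant at most $K\epsilon^{-\gamma}$, where

$$\gamma=\frac1J\Big(2+\sum_{j<J}\frac{a}{M-j}\Big).$$

Convexity of $j\mapsto1/(M-j)$ and (13) give

$$M\gamma\le2+\sqrt a+\frac a2\Big(1+\frac{M}{M-J+1}\Big)\le a+2\sqrt a+2. \tag{14}$$

**False matches.** Fix $z$ with exactly $j<J$ unclean observations, and put $t=t_j$. For another input $z'$, let $r_m$ be the largest $r\in\{0,\dots,T\}$ such that $|X_m-X_m'|\le2b^{-r}$. For a set $B$ of $M-j$ modalities, let $r(z',B)$ be the $q$th largest $r_m$ on $B$. By (1),

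$$|\theta-\theta'|\le Kb^{-r(z',B)}. \tag{15}$$

For $0\le r<t$, define

$$i=i(r)=r+\left\lceil\frac{2(t-r)}{a-n}\right\rceil.$$

Since $a-n\ge2$, we have $r<i\le t$. Let $E_r$ be the event, over the labels, that some $z'$ and $B$ satisfy $r(z',B)=r$ and $\mathrm{rec}_i(X_m')=D_i(V_m)$ for all $m\in B$. We claim that

$$\Pr(E_r)\le Kb^{-2(t-r)}. \tag{16}$$

Condition on the labels that determine $V$, as listed in property 2. Replace each $r_m$ by $\min\{r_m,i\}$. Fix $B$ and these values, for which there are at most $K$ choices. Let $B_0\subset B$ consist of $q$ indices with the largest values. Then $r_m\ge r$ on $B_0$, and $r_m\le r$ on $B\setminus B_0$.

For $m\in B_0$, we have $|F_{\theta'-\theta}(U_m)|\le Kb^{-r_m}$. By (G2), the possible $\theta'$ are covered by at most

$$K\prod_{m\in B_0}b^{k(i-r_m)}$$

cubes of side $b^{-i}$. Within one cube, (G1) shows that the prescribed height $h_i(X_m')$ determines $U_m'$ up to $Kb^{-i}$. Each cube therefore yields at most $K$ tuples of cells $(\nu_i(X_m'))_{m\in B}$. This list of tuples does not depend on the unexposed labels.

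A tuple determines all its coarser cells. For $r_m<l\le i$, the cell $\nu_l(X_m')$ lies outside $\nu_l(X_m)+\{0,1\}^d$. Its label is therefore unexposed and matches independently with probability at most $b^{-\rho_l}$. The union bound over tuples is at most

$$K\prod_{m\in B_0}\prod_{r_m<l\le i}b^{k-\rho_l}\prod_{m\in B\setminus B_0}\prod_{r_m<l\le i}b^{-\rho_l}\le K\prod_{r<l\le i}b^{\,n-(M-j)\rho_l},$$

where we used $0\le\rho_l\le k$. For $l\le t_j$, we have $(M-j)\rho_l\ge a$. The bound is thus at most $Kb^{-(a-n)(i-r)}$, which proves (16).

**Stability.** With the constant from (15), taken at least one, put

$$e(z)=K\Big(b^{-t}+\sum_{r<t}b^{-r}\mathbf 1_{E_r}\Big).$$

If $z$ has at least $J$ unclean observations, put $e(z)=1$.

To verify (12), assume by symmetry that $z'$ has no more unclean observations than $z$. The case $j\ge J$ is trivial. Otherwise, choose a set $B$ of $M-j$ modalities that are clean for $z'$, and let $r=r(z',B)$. If $r\ge t$ or $E_r$ occurs, then (15) gives $|\theta-\theta'|\le e(z)$.

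In the remaining case, property 3 gives $|V-V'|\ge b^{-i}\pi_i/4$ with $i=i(r)$. Put $\rho=a/M$, the smallest of the $\rho_l$. Since $a-n=2+2M/n\ge2(1+\rho)/\rho$,

$$i-r\le\frac{\rho}{1+\rho}(T-r)+1.$$

Using $\rho\le k$, we obtain

$$b^{-i}\pi_i\ge b^{-T+(1+\rho)(T-i)}\ge b^{-r-1-\rho}\ge b^{-r-d}.$$

Together with (15), this proves (12) with $L=Kb^d$ for every choice of labels.

**Risk.** Fix an input with $j<J$ unclean observations. By (16), its squared reconstruction error, averaged over the labels, is at most $Kb^{-2t_j}$. Inputs with at least $J$ unclean observations have error at most $K$.

Cleanliness does not depend on the labels, and at least $j$ observations are unclean with probability at most $K\delta^j$. The risk averaged over the labels is therefore at most

$$K\sum_{j=0}^J\delta^jb^{-2t_j}\le K\epsilon^2.$$

Some deterministic choice of labels attains this bound, with Lipschitz product at most $Kb^d\epsilon^{-\gamma}$. Equation (14) now proves (7). □
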